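# On pose identifiability in Cryo-EM with an unknown microscope: rigidity of regular models of exponential type

Claude

*Autonomous unpublished manuscript*

## Abstract

Uniqueness theorems for Cryo-Electron Microscopy (Cryo-EM) rely on a known model of image formation. Cesa, Behboodi, Cohen and Welling argued that the O(2) symmetry of the images fixes their poses up to a global rotation and chirality. We prove a statement of this kind when the molecule, the pose distribution and the possibly nonlinear microscope are all unknown.

A candidate model only has to be equivariant under a group $H$ and extend to complex rotations with exponential type. The true model must also be *regular*: it grows exponentially in every complex direction, and almost every image has no spurious complex pose. If the poses have a density and $H$ is nontrivial, the image distribution then determines the pose labels up to a global rotation, the molecule's point group and the centralizer of $H$. For molecules with hinges, the torsion angles are determined up to an integer affine map and cannot mix with the pose.

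We prove regularity for projections of every chiral atomic molecule and of generic hinged molecules, for diffraction intensities of point atoms, and for the wave multiply scattered by generic point scatterers. We also show that every model of a rigid asymmetric molecule in the Cryo-EM image space becomes regular after an arbitrarily small perturbation. A minimum-distance estimator is consistent at any known noise level. We do not prove a rate or give an efficient algorithm.

## 1 Introduction

Single-particle Cryo-EM reconstructs a molecule from many noisy images, each showing one copy in an unknown pose $g\in\mathrm{SO}(3)$. The classical reason why the poses can be found is that any two tomographic projections share a line in Fourier space [2, 3]. A real microscope produces projections only approximately. The Ewald sphere is curved, electrons scatter more than once, the optics are imperfectly known, and the molecule may bend. Each correction changes the forward model and calls for a new uniqueness proof.

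Cesa et al. [1] start from symmetry instead. They observe that relative poses in a subgroup $H$ cannot resolve rotations that commute with $H$, and they claim informally that $H=\mathrm O(2)$ is therefore sufficient. Their supporting argument assumes uniform poses and alignments that reproduce parallel transport on the round projective plane. They also recover poses from synthetic data that share only the symmetries of Cryo-EM. This suggests the following question.

*Do the images determine their poses when one knows the symmetry of the microscope, but not how it forms an image?*

With no other information, the answer is no, because any equivariant diffeomorphism of SO(3) relabels the poses without changing the data. This is the familiar obstruction in nonlinear independent component analysis (ICA) [6, 7]. We show that one qualitative physical fact removes it for a broad class of true models. An object of finite size, probed by waves of finite wavenumber, gives images that extend holomorphically to complex rotations and grow at most exponentially there.

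**Contributions and Outline** In Sec. 2 we prove a rigidity theorem. If the true model is regular (Def. 2.1), then any equivariant model of exponential type that explains a positive fraction of its images is a global relabelling of it. For a rigid asymmetric molecule and $H\le\mathrm O(2)$, the ambiguity reduces to rotation and chirality exactly when $H$ is non-abelian. The same theorem separates pose from torsion angles, which gives a case of the identifiability sought in [8].

In Sec. 3 we verify regularity for four physical models and for generic perturbations of general instruments, and we deduce consistency in noise. Sec. 3.4 lists the limitations. The proofs are in the Appendix.

### 1.1 The mathematics of an unknown microscope

Let $G=\mathrm{SO}(3)$. The *state* of a particle is
$$\omega=(g,\theta)\in K:=G\times(\mathbb R/2\pi\mathbb Z)^p ,$$
where $\theta$ lists $p\ge0$ torsion angles. The molecule is *rigid* if $p=0$.

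Images lie in a separable real Hilbert space $\mathcal V$, which carries a continuous orthogonal action of a closed subgroup $H\le G$. Write $r(\phi)$ for the rotation about the beam axis $e_3$, and $r_z=r(\pi)$. These rotations form SO(2). Together with the half-turn $r_y$ about $e_2$, which flips images, they generate O(2).

A *model* is a map $F:K\to\mathcal V$. It describes the molecule and the microscope together. The observations are
$$o_i=F(\omega_i)+\sigma\varepsilon_i,\qquad \omega_i\sim\mu, \tag{1}$$
with independent states and independent white noise. Both $F$ and $\mu$ are unknown.

Let $G_{\mathbb C}=\mathrm{SO}(3,\mathbb C)$ and $K_{\mathbb C}=G_{\mathbb C}\times(\mathbb C/2\pi\mathbb Z)^p$, and let $\mathcal V_{\mathbb C}$ be the complexification of $\mathcal V$. On $\mathbb C^m$, $\langle\cdot,\cdot\rangle$ is the bilinear product and $|\cdot|$ the Hermitian norm. We write $\|g\|$ for the operator norm. The positive constants $c,C$ may change between lines.

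**Definition 1.1.** A model is *admissible* if $F(gh,\theta)=h^{-1}.F(g,\theta)$ for all $h\in H$, and $F$ extends to a holomorphic map $K_{\mathbb C}\to\mathcal V_{\mathbb C}$ with
$$\log(1+\|F(g,\theta)\|)\le C\,\|g\|\,e^{C|\operatorname{Im}\theta|}. \tag{2}$$

We call (2) *exponential type*. For a rigid molecule it says $\|F(g)\|\le e^{C\|g\|}$.

**Atomic and hinged molecules** An *atomic molecule* has Fourier transform
$$\widehat\Psi(\xi)=\sum_{k=1}^n f_k(\xi)\,e^{-\mathrm i\langle\xi,x_k\rangle}.$$
The positions $x_k$ are distinct and not coplanar. The form factors $f_k$ are real, radial and real-analytic on $\mathbb R^3$, with $f_k(0)>0$. Gaussian atoms are an example.

In a *hinged molecule* the atoms are partitioned into fragments $0,\dots,p$, arranged in a tree with root $0$. Fragment $j\geq1$ turns by $\theta_j$ about an axis fixed in its parent, carrying its descendants along. Let $x_k(\theta)$ be the resulting positions, with $x_k(0)=x_k$, and let $R_j(\theta)$ be the linear part of the motion of fragment $j$. For real or complex states, put
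$$y_k=g^{-1}x_k(\theta),\qquad g_j=g^{-1}R_j(\theta),\qquad s(\omega)=\max_j\|g_j\|. \tag{3}$$
For a rigid molecule, $s=\|g\|$.

**Proposition 1.2.** *Let $W(\omega)$ be either of the following.*

1. *The Fourier transform $\xi\mapsto\widehat\Psi_\theta(g\xi)$ on a bounded ball, for a rigid compactly supported integrable density or a rigid or hinged atomic molecule.*
2. *The full scattering amplitude, at a fixed wavenumber, of a rigid, bounded, compactly supported real potential in pose $g$.*

*Then $\mathcal I\circ W$ is admissible for every continuous $H$-equivariant real polynomial map $\mathcal I$ into $\mathcal V$.*

This includes transfer functions, Ewald curvature, all orders of multiple scattering for rigid potentials, and intensity detection. The proof is in Apx. A.

## 2 On the symmetries of the blind pose problem

### 2.1 Equivariance and analyticity are not sufficient

For $v\in\mathbb R^3\setminus\{0\}$, define
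$$\varphi_v(g)=g\,r(\langle v,ge_3\rangle). \tag{4}$$
This map turns each image by an angle that depends on its viewing direction. It commutes with right multiplication by O(2), because $r_ye_3=-e_3$ and $r_yr(-\phi)=r(\phi)r_y$. It preserves Haar measure and extends to a biholomorphism of $G_{\mathbb C}$.

Hence, for any admissible rigid $F$ with $H=\mathrm O(2)$, the model $F\circ\varphi_v$ is holomorphic and equivariant, and it has the same image distribution under uniform poses. Some upper bound on the growth of the candidates is therefore necessary.

A condition on the true model is needed as well. Take $F(g)=g\in\mathbb R^{3\times3}$, which is injective on $G_{\mathbb C}$ but grows only polynomially. Both $F$ and $F\circ\varphi_v$ satisfy (2).

### 2.2 Exponential growth: a sufficient condition

**Definition 2.1.** Let $\Gamma\le G$ be finite, acting on states by $\gamma(g,\theta)=(\gamma g,\theta)$. An admissible $\Gamma$-invariant model $F$ is *regular with point group $\Gamma$* if:

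- **(R1)** $\log(1+\|F(g,\theta)\|)\ge c\,\big(\|g\|+e^{c|\operatorname{Im}\theta|}\big)-C$ on $K_{\mathbb C}$;
- **(R2)** for almost every $\omega\in K$, every solution $\tilde\omega\in K_{\mathbb C}$ of $F(\tilde\omega)=F(\omega)$ lies in $\Gamma\omega$.

Let $C(H)$ denote the centralizer of $H$ in $G$.

**Theorem 2.2 (Rigidity).** *Fix $p$, $H$ and $\mathcal V$. Let $F$ be regular with point group $\Gamma$, and let $F'$ be any admissible model. Suppose that $F(\omega)\in F'(K)$ for a set of $\omega\in K$ of positive Haar measure. Then*
$$F'(g,\theta)=F\big(a(\theta)\,g^{\epsilon}\,b(\theta),\;M\theta+\theta_0\big)\qquad\text{on }G\times\mathbb R^p, \tag{5}$$
*where $a,b:\mathbb R^p\to G$ are real-analytic, $\epsilon=\pm1$, $M$ is a nonsingular integer matrix and $\theta_0\in\mathbb R^p$. If $H\ne\{e\}$, then $\epsilon=1$ and $b(\theta)\in C(H)$.*

*The hypothesis holds whenever $\mu$ has a density and $F_*\mu=F'_*\mu'$ for a probability measure $\mu'$. In that case, the change of variables in (5) carries $\mu'$ to $\mu$ modulo $\Gamma$.*

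The candidate $F'$ need not be injective or regular, and it need not come from the same physics as $F$. The group $\Gamma$ need not be known. The density of $\mu$ may vanish outside an arbitrarily small set.

The proof is in Apx. B. In outline, the equation $F'=F\circ\varphi$ has a local solution, and regularity extends it to all of $K_{\mathbb C}$. Comparing (2) with (R1) shows that the pose component of $\varphi$ grows at most linearly in quaternion coordinates. It is therefore affine, and it preserves the unit sphere, so it is orthogonal.

**Global ambiguities** For a rigid molecule, $a$ and $b$ are constant. Conversely, every relabelling allowed by the theorem gives an admissible model with the same images. Table 1 is therefore exact.

Table 1: Ambiguity of the poses for a regular rigid model with $\Gamma=\{e\}$. In every row, $a\in\mathrm{SO}(3)$ is arbitrary.

| known symmetry $H$ | example | ambiguity |
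|---|---|---|
| $\{e\}$ | no known symmetry | $g\mapsto ag^{\pm1}b$, $b\in\mathrm{SO}(3)$ |
| SO(2) | curved Ewald sphere | $g\mapsto agb$, $b\in\mathrm{SO}(2)$ |
| $D_2$ | projection with astigmatism | $g\mapsto agb$, $b\in D_2$ |
| O(2), or $D_m$ with $m\ge3$ | projection, on a round or square detector | $g\mapsto agb$, $b\in\{e,r_z\}$ |

A subgroup of O(2) has centralizer $\{e,r_z\}$ exactly when it is non-abelian. The last row is the group $\mathrm{SO}(3)\times\{e,r_z\}\cong\mathrm O(3)$ of rotation and chirality identified in [1].

**Pose and conformation** In (5), the true torsion angles depend only on the candidate's torsion angles. No candidate can explain a change of shape as a change of pose. If $F'$ is injective, then $M\in\mathrm{GL}_p(\mathbb Z)$. For $H=\mathrm O(2)$ the map $b$ is constant, so one choice of hand serves all conformations. The remaining map $a(\theta)$ is the choice of a reference frame for each conformation.

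## 3 Regular models and their estimation

### 3.1 Projection, diffraction and multiple scattering

We use $y_k$ from (3) and fix a wavenumber $\kappa>0$.

**Projection** Here $H=\mathrm O(2)$, and $\mathcal V$ consists of real images with Fourier support in the disc $|\xi|\le\kappa$ of $\mathbb R^2\times\{0\}$. For a real, radial, continuous transfer function $\chi\not\equiv0$, set
$$F_\chi(\omega)(\xi)=\chi(\xi)\sum_k f_k(\xi)\,e^{-\mathrm i\langle\xi,y_k\rangle}. \tag{6}$$

**Diffraction** Here $H=\mathrm{SO}(2)$, and $\mathcal V$ is the real $L^2$ space of the Ewald sphere $|\xi+\kappa e_3|=\kappa$. For weights $w_k>0$ and a real, continuous, axially symmetric gain $\chi\not\equiv0$, set
$$F(g)(\xi)=\chi(\xi)\,\Big|\sum_k w_k\,e^{-\mathrm i\langle\xi,y_k\rangle}\Big|^2\qquad(g\in G). \tag{7}$$

**Multiple scattering** Here $H=\mathrm{SO}(2)$. Point scatterers with strengths $\alpha_k\in\mathbb C\setminus\{0\}$ obey the Foldy–Lax equations [24]
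$$\frac{t_k}{\alpha_k}-\sum_{l\ne k}\frac{e^{\mathrm i\kappa|x_k-x_l|}}{4\pi|x_k-x_l|}\,t_l=e^{\mathrm i\kappa\langle e_3,y_k\rangle}, \tag{8}$$
whose matrix we assume invertible. On the sphere $|\xi|=\kappa$ one records the complex far field
$$F(g)(\xi)=\chi(\xi)\sum_k t_k(g)\,e^{-\mathrm i\langle\xi,y_k\rangle}. \tag{9}$$
The filter $\chi$ is complex, continuous and axially symmetric, with $\chi(\kappa e_3)\ne0$. The space $\mathcal V$ is complex $L^2$, regarded as a real Hilbert space.

**Theorem 3.1.** *The following models are regular, for every $\chi$ as above.*

*(a) Model (6), for every rigid atomic molecule that is chiral. This means that the group $\Gamma$ of orthogonal maps that permute the atoms and preserve their form factors contains only rotations.*

*(b) Model (6), for a hinged molecule with at least five atoms per fragment, any hinge axes, and almost every choice of the $x_k$. Here $\Gamma=\{e\}$.*

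*(c) Model (7), for every non-coplanar configuration. Here $\Gamma$ is the rotation group of the measure $\sum_{k,l}w_kw_l\delta_{x_k-x_l}$.*

*(d) Model (9), for almost every configuration of $n\ge6$ scatterers whose convex hull contains the origin in its interior. Here $\Gamma=\{e\}$.*

The proof is in Apx. D. In all four cases, Theorem 2.2 identifies the poses without using the formula that produced the images.

### 3.2 General instruments

Regularity does not depend on having a closed formula for the instrument.

**Theorem 3.2.** *Fix a molecule as in Theorem 3.1(a) or (b), with point group $\Gamma$, and let $H\le\mathrm O(2)$. Let $F_0$ be any $\Gamma$-invariant admissible model with values in the image space of (6). Assume $\|F_0\|\le Ce^{Cs}$, which is automatic in the rigid case. Then there are radial transfer functions $\chi_1,\dots,\chi_J$ such that*
$$F_0+\sum_{j=1}^J\lambda_jF_{\chi_j}$$
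*is regular with point group $\Gamma$ for almost every $\lambda\in\mathbb R^J$.*

The model $F_0$ may be strongly nonlinear, and $\lambda$ may be arbitrarily small. In particular, every rigid admissible model in this image space has arbitrarily small regular perturbations. The proof is in Apx. E. It also shows that, for finite $H$, regular models with finitely many pixels exist.

### 3.3 Recovery at a fixed noise level

Fix the constant $C$ in (2). Let $\mathcal M_C$ be the set of pairs $(F',\mu')$, where $F'$ is admissible with that constant and $\mu'$ is a probability measure on $K$. Convergence in $\mathcal M_C$ means weak convergence of $\mu'$, together with locally uniform convergence of $\langle F',u\rangle$ on $K_{\mathbb C}$ for every $u\in\mathcal V$.

---

**Algorithm 1** Minimum-distance estimation from symmetry and growth

**Require:** images $o_1,\dots,o_N$; the action of $H$; $p$, $\sigma$, $C$; a dense sequence $(u_j)$ in $\mathcal V$

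1. Compute $z_j\leftarrow e^{\sigma^2\|u_j\|^2/2}\,\frac1N\sum_i e^{\mathrm i\langle o_i,u_j\rangle}$.
2. Return a minimizer $(\widehat F_N,\widehat\mu_N)$ over $\mathcal M_C$ of
$$\mathcal L_N(F',\mu')=\sum_{j\ge1}2^{-j}\min\Big\{1,\ \Big|z_j-\int e^{\mathrm i\langle F',u_j\rangle}\,d\mu'\Big|\Big\}.$$

---

**Theorem 3.3.** *Let $F$ be regular, let $\mu$ have a density, and suppose $(F,\mu)\in\mathcal M_C$. Fix $\sigma>0$. Minimizers exist, and almost surely every limit point of $(\widehat F_N,\widehat\mu_N)$ is related to $(F,\mu)$ as in Theorem 2.2.*

*If also $p=0$ and $\Gamma=\{e\}$, the estimates converge almost surely to $(F,\mu)$ after relabellings from Table 1. The estimated posterior of a pose, given any fixed finite set of coefficients of a new image, then converges weakly to the true posterior.*

A single noisy image never determines its pose exactly. The theorem recovers the posterior available to an observer who knows the molecule, the microscope and the pose distribution. The proof is in Apx. F.

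### 3.4 Limitations

These are identifiability and consistency results. Algorithm 1 is a nonconvex, infinite-dimensional optimization, and we prove no rate. The argument uses analytic continuation, so we expect convergence over the full admissible class to be slow.

The object recovered is the labelled model $F$. Obtaining a 3D density from it still requires knowledge of the microscope, although the poses are then known.

If $H\supseteq\mathrm{SO}(2)$, condition (R1) requires infinitely many angular frequencies. Models with an exact angular band limit, including the synthetic vector model of [1], are therefore not regular. Finally, we assume centred images, and we treat flexibility only through a known number of torsion angles.

## 4 Related Works

Earlier uniqueness results specify the forward operator. Common lines [2, 3] use exact projections, as do the identifiability theorem of Panaretos [9] and recent work on arbitrary point groups [13]. Kurlberg and Zickert [10] prove generic uniqueness for a specified model with Ewald curvature. Moment methods treat non-uniform views [12], and Balanov et al. [11] show that three moments of uniformly oriented projections determine a generic volume in a shell model. These works obtain more than we do when the operator is known, such as the density itself or a sample complexity. To our knowledge, no earlier theorem identifies the poses with the operator unknown and nonlinear.

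Learning poses from the geometry of the image set goes back at least to Fung et al. [14]. Giannakis, Schwander and Ourmazd [5] split the induced metric into a homogeneous part and an object-dependent residual, and obtain approximate poses from the first. Vector diffusion maps [4] add in-plane alignments, and [1] adds reflections. The observation that the ambiguity is a centralizer comes from [1]. Learned decoders with an SO(3) latent space appear in [15], and Efe and Ozakin [19] use symmetry to undo unknown linear measurements of stationary fields.

In nonlinear ICA, identifiability has been obtained from conformal mixing [16], full-rank polynomial decoders [17], and analytic mixing of independent sources with non-smooth densities [18]. Theorem 2.2 uses growth instead and needs no independence. Klindt et al. [8] proposed identifiability as a goal for conformational latent spaces in Cryo-EM.

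Three ideas in the proofs have classical sources. The growth of a composition restricts its inner map, as in Pólya's theorem [20]. Lemma C.2 is in the spirit of the Turán–Nazarov inequality [21]. Theorem 3.2 uses finite-dimensional probes, as in the theory of prevalence [22].

## 5 Conclusions and Discussion

For regular models, the ambiguities found in [1] are the only ones, even when the forward model is unknown. Exponential type reduces arbitrary relabellings to isometries of SO(3), and the symmetry of the microscope selects the centralizer. The same mechanism separates torsion angles from poses. Quantitative stability, efficient algorithms and unknown translations remain open.

# APPENDIX

## A Overview of complex rotations and analytic sets

**Polar form** Every $g\in G_{\mathbb C}$ can be written as $g=a\,r(\mathrm i\tau)\,b$ with $a,b\in G$ and $\tau\ge0$. Consequently
$$\|g\|=\|g^{-1}\|=e^{\tau},\qquad \operatorname{Im}g=\sinh\tau\cdot(\text{a real partial isometry of rank }2). \tag{10}$$
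Let $P$ be the projection onto the first two coordinates. Two planes through the origin of $\mathbb R^3$ share a line, so
$$\|P\operatorname{Im}g\|=\sinh\tau\ge(\|g\|-1)/2. \tag{11}$$

**Quaternions** The complex unit quaternions $Q=\{q\in\mathbb C^4:\langle q,q\rangle=1\}\cong\mathrm{SL}(2,\mathbb C)$ form the universal cover $\varpi:Q\to G_{\mathbb C}$, with $\varpi^{-1}(G)=S^3$. If $\|\varpi(q)\|=e^\tau$, then $|q|^2=\cosh\tau$. Hence
$$|q|^2\le\|\varpi(q)\|\le2|q|^2. \tag{12}$$

**Analytic sets** We use the following standard facts; see [23] for the complex ones.

- **(F1)** A compact complex analytic subset of an affine variety is finite.
- **(F2)** Let $Z$ be an irreducible complex analytic set of dimension $d$, and let $Y$ be a connected complex $d$-manifold. A proper holomorphic map $Z\to Y$ with finite fibres is surjective. Over the complement of a proper analytic subset of $Y$, it is an unramified holomorphic covering with a constant number of sheets.
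- **(F3)** A real-analytic set is a countable union of real-analytic submanifolds. A nonzero real-analytic function on a connected manifold vanishes only on a null set. In particular, a proper complex analytic subset of $K_{\mathbb C}$ meets $K$ in a null set.

**Proof of Proposition 1.2** For a density supported in a ball of radius $R$, the integral $\int\Psi(x)e^{-\mathrm i\langle g\xi,x\rangle}dx$ is holomorphic in $g$ and bounded by $Ce^{R|\xi|\|g\|}$.

For an atomic molecule, the extension is $\sum_kf_k(\xi)e^{-\mathrm i\langle\xi,y_k\rangle}$. Following the tree from the root expresses $y_k$ as a sum of matrices $g_j$ applied to fixed vectors. Thus
$$|y_k|\le Cs,\qquad s\le\|g\|e^{C|\operatorname{Im}\theta|}, \tag{13}$$
which gives (2).

For a potential supported in a ball $B$ of radius $R$, the Lippmann–Schwinger equation [25, Ch. 8] gives the scattering amplitude as
$$A(u,u')=\int_B e^{-\mathrm i\kappa\langle u,x\rangle}\,\big(Te^{\mathrm i\kappa\langle u',\cdot\rangle}\big)(x)\,dx,$$
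where $T$ is bounded on $L^2(B)$. The amplitude in pose $g$ is $A(gu,gu')$. It is holomorphic in $g$ and bounded by $Ce^{2\kappa R\|g\|}$.

In each case, $W$ is an equivariant map into a Banach space of continuous functions. Its complex conjugate extends as $\overline{W(\bar\omega)}$, with the same bound. Continuous equivariant polynomial maps preserve holomorphy, equivariance and (2). ∎

## B Proof of Theorem 2.2

The finite group $\Gamma$ acts freely on $K_{\mathbb C}$. Hence $X=\Gamma\backslash K_{\mathbb C}$ is a smooth affine variety of dimension $d=3+p$, and $F$ descends to it. Put $X_{\mathbb R}=\Gamma\backslash K$. By (R1), the sublevel sets of $\|F\|$ in $X$ are compact. By (F1), the fibres of $F$ are finite.

**Step 1: a local relabelling** Consider
$$Z=\{(\omega',x)\in K_{\mathbb C}\times X:\ F'(\omega')=F(x)\}.$$
This is the common zero set of a family of scalar holomorphic functions, so it is an analytic set.

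The real-analytic set $Z\cap(K\times X_{\mathbb R})$ projects onto a subset of $X_{\mathbb R}$ of positive measure. By (F3) and Sard's theorem, this projection is a submersion at some point of one of its submanifolds. A local section gives an open set $U\subset X_{\mathbb R}$ and a real-analytic map $\psi:U\to K$ with $F'\circ\psi=F$.

After shrinking $U$, both $\psi$ and this identity extend to a connected complex neighbourhood $\Omega$. The fibres of $\psi$ lie in fibres of $F$, so they are finite. Its Jacobian therefore does not vanish identically on $\Omega$, nor on $U$. Shrinking again, we may assume that $\psi$ is biholomorphic onto its image and that $\psi(U)$ is open in $K$.

**Step 2: the relabelling is global** The first projection $Z\to K_{\mathbb C}$ is proper, by (R1) and the local boundedness of $F'$. It has finite fibres, so $\dim Z\le d$.

Let $Z_0$ be an irreducible component containing $\{(\psi(x),x):x\in\Omega\}$. It has dimension $d$. By (F2), it is a covering of $K_{\mathbb C}$ outside a proper analytic subset $D$.

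By (F3) and (R2), some $x\in U$ has $\psi(x)\notin D$ and is the only point of its $F$-fibre in $X$. The fibre of $Z_0$ over $\psi(x)$ is then a single point, so the covering has one sheet. It is therefore the graph of a holomorphic map $\varphi:K_{\mathbb C}\setminus D\to X$.

Properness makes $\varphi$ locally bounded near $D$ in a closed affine embedding of $X$. By Riemann's extension theorem, it extends to a holomorphic map
$$\varphi:K_{\mathbb C}\to X,\qquad F'=F\circ\varphi,\qquad \varphi\circ\psi=\mathrm{id}.$$

**Step 3: growth** Lift $\varphi$ to the universal covers:
$$(\Phi,\Theta):Q\times\mathbb C^p\to Q\times\mathbb C^p.$$
On the open subset of $S^3\times\mathbb R^p$ above $\psi(U)$, the lift is real and is a local diffeomorphism. By analyticity it is real on all of $S^3\times\mathbb R^p$. Apply (R1) to $F$ and (2) to $F'$, and use (12). This gives
$$|\Phi(q,\theta)|^2+e^{c|\operatorname{Im}\Theta(q,\theta)|}\le C\,|q|^2e^{C|\operatorname{Im}\theta|}. \tag{14}$$

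For orthonormal $u,v\in\mathbb R^4$, consider the complex great circle $q(\zeta)=u\cos\zeta+v\sin\zeta$. It satisfies $|q(\zeta)|^2=\cosh(2\operatorname{Im}\zeta)$.

**Step 4: the torsion angles** By (14), the entire map $(\zeta,\theta)\mapsto\Theta(q(\zeta),\theta)$ has an imaginary part of at most linear growth. Liouville's theorem for harmonic functions shows that the map is affine. It is periodic in $\zeta$, so it does not depend on $\zeta$.

Any two points of $S^3$ lie on a great circle. Hence $\Theta(q,\theta)=M\theta+\theta_0$ for all $q\in S^3$, with $M$ and $\theta_0$ real. The matrix $M$ is integral because $\varphi$ is defined on the torus. It is nonsingular because the lift is somewhere a local diffeomorphism.

**Step 5: the poses** Fix a real $\theta$. By (14), the periodic entire map $\zeta\mapsto\Phi(q(\zeta),\theta)$ is $O(e^{|\operatorname{Im}\zeta|})$. It is therefore a trigonometric polynomial of degree at most one.

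It follows that the even part of $\Phi(\cdot,\theta)$ is constant on every great circle, and hence on $S^3$. The odd part, extended homogeneously of degree one to $\mathbb R^4$, is linear on every two-dimensional subspace, and hence linear. Thus
$$\Phi(q,\theta)=A(\theta)q+w(\theta)\qquad(q\in S^3),$$
where $A$ and $w$ are real and depend analytically on $\theta$.

Since $\Theta$ does not depend on $q$, the map $\Phi(\cdot,\theta)$ is somewhere a local diffeomorphism for all $\theta$ in a nonempty open set. For these $\theta$, its image lies in no affine hyperplane, so $A$ is invertible. Comparing $|Aq+w|^2=1$ at $q$ and $-q$ gives $A^Tw=0$. Hence $w=0$ and $A\in\mathrm O(4)$. By analyticity, this holds for every real $\theta$.

Every element of O(4) has the form $q\mapsto\alpha q\beta$ or $q\mapsto\alpha q^{-1}\beta$ on $S^3$, with unit quaternions $\alpha,\beta$. The determinant of $A(\theta)$ is constant, and $S^3\times S^3\to\mathrm{SO}(4)$ is a covering. So $\alpha$ and $\beta$ can be chosen analytic on $\mathbb R^p$. This proves (5).

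**Step 6: the centralizer** Fix $h\in H$, and write $a,b$ for $a(\theta),b(\theta)$. Equivariance of both models gives
$$F\big(a(gh)^\epsilon b,\,M\theta+\theta_0\big)=F\big(ag^\epsilon bh,\,M\theta+\theta_0\big).$$
The argument on the right is a local diffeomorphism in $(g,\theta)$, so (R2) applies almost everywhere. Since $\Gamma$ is finite, some $\gamma\in\Gamma$ satisfies
$$a(gh)^\epsilon b=\gamma\,ag^\epsilon bh$$
on a set of positive measure, and hence identically.

If $\epsilon=1$, this reads $g(hbh^{-1}b^{-1})g^{-1}=a^{-1}\gamma a$ for all $g$. The centre of $G$ is trivial, so $hb=bh$.

If $\epsilon=-1$, it reads $g^{-1}(bhb^{-1})g=a^{-1}\gamma^{-1}ah^{-1}$ for all $g$, so $h=e$. This case therefore requires $H=\{e\}$.

**Step 7: the distributions** Suppose $F_*\mu=F'_*\mu'$ and $\mu$ has a density. Then $F(\omega)$ lies in the compact set $F'(K)$ for $\mu$-almost every $\omega$, so the hypothesis of the theorem holds.

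Regard $\mu$ as a measure on $X_{\mathbb R}$. If $E\subset X_{\mathbb R}$ is a compact set of points satisfying (R2), then $F^{-1}(F(E))=E$. Hence $(\varphi_*\mu')(E)=\mu(E)$. By inner regularity, $\varphi_*\mu'\ge\mu$. Both are probability measures, so they are equal. ∎

**Remark** For $p=0$, Step 5 only needs $\Phi(q(\zeta))=o(e^{2|\operatorname{Im}\zeta|})$. The theorem therefore holds for all holomorphic equivariant candidates with $\log(1+\|F'(g)\|)=o(\|g\|^2)$. For $H=\{e\}$, the candidate $F'(g)=F(g^2)$ shows that $o$ cannot be replaced by $O$.

## C Exponential sums

**Lemma C.1.** *The functions $e^{-\mathrm i\langle\xi,y\rangle}$ with distinct $y\in\mathbb C^2$ are linearly independent on any circle in $\mathbb R^2$. With distinct $y\in\mathbb C^3$, they are linearly independent on any nonempty open subset of a sphere in $\mathbb R^3$.*

*Proof.* Borel's theorem [26] states that $e^{h_1},\dots,e^{h_n}$ are linearly independent if the $h_k$ are entire and no difference $h_k-h_l$ with $k\neq l$ is constant. Apply it to the angle parametrization of the circle. On a sphere, extend a linear relation by analyticity, and restrict it to a great circle on whose plane the vectors $y$ have distinct projections. ∎

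The next lemma shows that the largest terms of an exponential sum cannot cancel. Let $\Sigma$ be the plane $\mathbb R^2\times\{0\}$ or a sphere. In the planar case, replace each $y_k$ by $Py_k$. Consider
$$E(\xi)=\sum_{k=1}^nt_kf_k(\xi)\,e^{-\mathrm i\langle\xi,y_k\rangle},$$
with $n$ and the $f_k$ fixed, in one of two families:

- **(P)** $0\in\Sigma$, all $t_k=1$, the $f_k$ are real-analytic with $f_k(0)>0$, and the complex vectors $y_k$ are arbitrary.
- **(S)** $\Sigma$ is a sphere, all $f_k=1$, the $t_k\in\mathbb C$ are arbitrary, and $|y_k-y_l|\ge\delta$ for $k\ne l$, with $\delta>0$ fixed.

**Lemma C.2.** *For every nonempty bounded open $U\subset\Sigma$, there is $c_U>0$ such that every $E$ in the family satisfies*
$$\|E\|_{L^2(U)}\ge c_U\,\inf_{\xi\in U}\,\max_k\,|t_k|\,e^{\langle\xi,\operatorname{Im}y_k\rangle}.$$

*Proof.* Otherwise there is a sequence of sums for which the ratio of the left side to the infimum tends to zero. Passing to a subsequence and dropping terms, assume that all $t_k\neq0$. Define the affine functions $\ell_k(\xi)=\log|t_k|+\langle\xi,\operatorname{Im}y_k\rangle$. Pass to a further subsequence such that:

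- each $\ell_k-\ell_l$ either converges, or tends to infinity in norm with convergent direction;
- each $\operatorname{Re}(y_k-y_l)$ either converges or tends to infinity;
- each phase $t_k/|t_k|$ converges.

The limiting directions are nonzero affine functions, so their zero sets are nowhere dense in $\Sigma$. Choose a closed disc $B\subset U$ that avoids them. On $B$, each divergent difference $\ell_k-\ell_l$ tends uniformly to $+\infty$ or to $-\infty$. Hence some index, say $1$, satisfies $\ell_k\le\ell_1+O(1)$ on $B$ for every $k$.

Divide $E$ by $t_1e^{-\mathrm i\langle\xi,y_1\rangle}$. The terms with $\ell_k-\ell_1\to-\infty$ tend to zero uniformly on $B$. Among the others, those with $\operatorname{Re}(y_k-y_1)\to\infty$ tend weakly to zero in $L^2(B)$. This is the Riemann–Lebesgue lemma, which also holds for surface measure on a sphere. The remaining terms include $k=1$ and converge uniformly to
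$$E_\infty(\xi)=\sum_k t_k^\infty f_k(\xi)\,e^{-\mathrm i\langle\xi,\eta_k\rangle},\qquad t_k^\infty\ne0,\quad \eta_k=\lim(y_k-y_1).$$

In family (P), all $t_k^\infty=1$, so $E_\infty(0)>0$. By analyticity, $E_\infty\not\equiv0$ on $B$. In family (S), the $\eta_k$ are distinct, and Lemma C.1 gives the same conclusion.

Weak lower semicontinuity of the norm now gives, far enough along the sequence,
$$\|E\|_{L^2(U)}\ge c\min_Be^{\ell_1}\ge c'\inf_U\max_ke^{\ell_k}.$$
This is a contradiction. ∎

## D Proof of Theorem 3.1

Admissibility and $\Gamma$-invariance follow from the formulas and (13). We check (R1) and (R2).

### D.1 Projection

**Growth** Choose a closed annulus, of inner radius $\varrho>0$, on which $\chi$ does not vanish. Divide it into eight equal sectors. For any $v\in\mathbb R^2$, one of them satisfies $\langle\xi,v\rangle\ge\varrho|v|/2$ throughout. Lemma C.2(P) gives
$$\|F_\chi(\omega)\|\ge c_\chi\exp\Big(\frac\varrho2\max_k|P\operatorname{Im}y_k|\Big).$$

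Within fragment $j$ we have $y_k-y_l=g_j(x_k-x_l)$, and the vectors $x_k-x_l$ span $\mathbb R^3$. By (11), $\max_k|P\operatorname{Im}y_k|\ge c(s-1)$. Therefore
$$\|F_\chi(\omega)\|\ge c_\chi\,e^{c\varrho s}, \tag{15}$$
where $c$ depends only on the molecule.

Now $s\ge\|g_0\|=\|g\|$. If $j'$ is the parent of $j$, then $g_{j'}^{-1}g_j$ is the rotation by $\theta_j$ about a fixed real axis, so $e^{|\operatorname{Im}\theta_j|}\le s^2$. This proves (R1) in cases (a) and (b).

**Matching the atoms** For almost every real $\omega$, the points $Py_k$ are distinct. Suppose $F_\chi(\tilde\omega)=F_\chi(\omega)$, and mark quantities belonging to $\tilde\omega$ with a tilde.

By analyticity, the two exponential sums agree on all of $\mathbb R^2$. On each small circle about the origin, the $f_k$ are positive constants. Lemma C.1 then gives a permutation $\nu$ with
$$P\tilde y_{\nu k}=Py_k,\qquad f_{\nu k}=f_k. \tag{16}$$
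The second identity holds first near the origin and then everywhere. There are finitely many permutations, so we may discard a null set of states for each one.

**Case (a)** Let $Y$ and $Y_\nu$ be the real $n\times3$ matrices with rows $x_k$ and $x_{\nu k}$. Both have rank three, and (16) says
$$Y_\nu\,\tilde ge_m=Y\,ge_m\qquad(m=1,2).$$
If their column spaces differ, then $ge_1$ lies in a fixed proper subspace. This happens only for a null set of $g$.

Otherwise $Y=Y_\nu A$ for a real matrix $A$, and $\tilde ge_m=Age_m$ for $m=1,2$. In particular $|Age_1|=1$, which holds only on a null set unless $A$ is orthogonal.

If $A$ is orthogonal, then $Ax_k=x_{\nu k}$, so $A\in\Gamma\subset G$. Two columns determine an element of $G_{\mathbb C}$. Hence $\tilde g=Ag$, which proves (R2).

**Case (b)** Suppose $\nu k\ne k$ for some $k$. Choose a set $S$ of five atoms in one fragment with $\nu k\in S$. Their affine relation
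$$\sum_{l\in S}c_lx_l=0,\qquad\sum_{l\in S}c_l=0$$
has coefficients given by $4\times4$ minors. For generic positions, it is unique up to scale, and the $|c_l|$ are nonzero and distinct.

Complex rigid motions preserve this relation. So (16) implies
$$Pg^{-1}\sum_{l\in S}c_l\,x_{\nu^{-1}l}(\theta)=0. \tag{17}$$

We claim that, for generic positions, the sum in (17) is nonzero at $\theta=0$. If $\nu^{-1}S\ne S$, the sum contains an independent position with a nonzero coefficient, which proves the claim. If $\nu^{-1}S=S$ and the sum vanished, then $(c_{\nu l})_l$ would be proportional to $(c_l)_l$. The distinct moduli would force $\nu$ to fix $S$ pointwise, contrary to the choice of $S$.

Thus (17) holds only for a null set of states, and we may assume $\nu=\mathrm{id}$. Taking differences within each fragment gives $P\tilde g_j=Pg_j$, so $\tilde g_j=g_j$ for every $j$. It follows that $\tilde g=g$ and $\tilde\theta=\theta$ modulo $2\pi$.

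### D.2 Diffraction

Write $\sum_{k,l}w_kw_l\delta_{x_k-x_l}=\sum_vW_v\delta_v$, with distinct $v$ and $W_v>0$. The holomorphic extension of (7) is
$$\chi(\xi)\sum_vW_v\,e^{-\mathrm i\langle\xi,g^{-1}v\rangle}.$$
The vectors $v$ span $\mathbb R^3$ and occur in opposite pairs. Hence
$$\max_v\langle\xi,\operatorname{Im}(g^{-1})v\rangle\ge c\,|(\operatorname{Im}g)\xi|.$$

Choose two non-parallel points of the Ewald sphere where $\chi\neq0$. Take neighbourhoods $U_1,U_2$ so small that $|\chi|\geq c$ on both and every line through the origin has distance at least $c$ from one of them. By (10), $|(\operatorname{Im}g)\xi|\ge c\sinh\tau$ throughout $U_1$ or throughout $U_2$. Lemma C.2(P) gives (R1).

If $F(\tilde g)=F(g)$, Lemma C.1 shows that $\tilde gg^{-1}$ permutes the vectors $v$ and preserves their weights. They span $\mathbb R^3$, so this matrix is real and lies in $\Gamma$. This is (R2).

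### D.3 Multiple scattering

The identity on $\mathcal V$ extends to a bounded complex-linear map from $\mathcal V_{\mathbb C}$ to complex $L^2$. This map takes the holomorphic extension of $F$ to (9), evaluated at complex $g$. It therefore suffices to check (R1) and (R2) for that formula.

Outside a null set of configurations, the following hold.

1. The $|x_k|$ are distinct, and no two scatterers lie on a line through the origin.
2. For each $k$, no affine function takes the value $\log|x_l-x_k|$ at every $x_l$ with $l\ne k$.

For property 2, the functions $1$, the three coordinates and $\log|x|$ are linearly independent. Their determinant at five of the points $x_l-x_k$ is therefore a nonzero analytic function of the configuration.

Also $|y_k-y_l|^2\ge|\langle y_k-y_l,y_k-y_l\rangle|=|x_k-x_l|^2$, so Lemma C.2(S) applies.

**Growth** If (R1) fails, there is a sequence with $\|g\|\to\infty$ and $\log(1+\|F(g)\|)=o(\|g\|)$. Pass to a subsequence along which
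$$\frac{\operatorname{Im}g^{-1}}{\|g\|}\to B,\qquad\frac{\log|t_k|}{\|g\|}\to\rho_k\in[-\infty,\infty).$$
By (10), $B$ has rank two. Put $v_k=Bx_k$, $\xi_0=\kappa e_3$ and $m=\max_k(-\langle\xi_0,v_k\rangle)$.

Since the origin lies in the convex hull, $m\ge0$. The system (8) has a fixed invertible matrix, so $\max_k\rho_k=m$. Applying Lemma C.2 to small sets where $\chi\neq0$ gives
$$\rho_k+\langle\xi,v_k\rangle\le0\qquad\text{for all $k$ and all $\xi$ on the sphere near }\xi_0.$$

Take $k$ with $\rho_k=m$. The left side is nonnegative at $\xi_0$, by the definition of $m$. So it vanishes there, and $\xi_0$ is a local maximum of $\langle\cdot,v_k\rangle$ on the sphere. Thus $v_k$ is a nonnegative multiple of $\xi_0$, and $m=-\langle\xi_0,v_k\rangle\le0$. We conclude that $m=0$ and $v_k=0$.

By property 1, only one scatterer can lie in $\ker B$. Hence $\rho_l<0$ for every $l\ne k$. Since $m=0$ and the origin is interior to the convex hull, all $\langle\xi_0,v_l\rangle$ vanish. The right sides of (8) therefore have modulus $e^{o(\|g\|)}$, while every $t_l$ with $l\ne k$ is exponentially small.

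Taking absolute values in equation $l\ne k$ of (8) gives
$$\log|x_l-x_k|=\log\frac{|t_k|}{4\pi}+\big\langle\xi_0,\operatorname{Im}(g^{-1})x_l\big\rangle+o(1).$$
The restrictions of affine functions to a finite set form a closed subspace. This contradicts property 2 and proves (R1).

**Fibres** For real $g$, each $t_k(g)$ is a nontrivial combination of the functions $e^{\mathrm i\kappa\langle ge_3,x_l\rangle}$. By Lemma C.1 and (F3), all $t_k(g)$ are nonzero for almost every $g$.

For such $g$, the equality $F(\tilde g)=F(g)$ and Lemma C.1 show that each $y_k$ equals some $\tilde y_l$. The numbers $\langle y_k,y_k\rangle=|x_k|^2$ are distinct, so $l=k$. The $x_k$ span $\mathbb R^3$, so $\tilde g=g$. ∎

## E Proof of Theorem 3.2

Choose nonzero continuous radial functions $\chi_1,\dots,\chi_J$ with disjoint supports in $\kappa/2\le|\xi|\le\kappa$. Write $F_j=F_{\chi_j}$ and $F^\lambda=F_0+\sum_j\lambda_jF_j$.

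The models $F_1,\dots,F_J$ take values in mutually orthogonal subspaces. By (13) and (15),
$$c_Je^{cs}\le\|F_j\|\le C_Je^{\beta s},\qquad\|F_0\|\le Ce^{\beta s},$$
where $c$ and $\beta$ do not depend on $J$. It suffices to treat $\lambda$ in a fixed bounded cube.

**Growth** Parametrize $K_{\mathbb C}$ by $D=7+2p$ real variables: the Euler angles of $a$ and $b$ in the polar form, $\tau\ge0$, $\operatorname{Re}\theta$ and $\operatorname{Im}\theta$. Restrict the real angles to $[0,2\pi]$. For an integer $m\geq2$, the parameter set $S_m=\{m\le s\le m+1\}$ lies in a box of side $O(\log m)$.

The matrices $g_j$ are entire in these parameters. On a complex unit neighbourhood of the box, they and their derivatives are bounded by a power of $m$. So, for large $m$, we have $s\le m+2$ within complex distance $m^{-C}$ of $S_m$.

By Cauchy's estimate, for large $m$, $F^\lambda$ changes by at most $1$ between points of $S_m$ at distance at most $e^{-(\beta+1)m}$. Choose a net of that spacing in $S_m$, with at most $e^{(\beta+2)Dm}$ points.

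If $\|F^\lambda\|\le e^{cm/2}$ somewhere on $S_m$, then $\|F^\lambda(\omega)\|\le2e^{cm/2}$ at some net point $\omega$. Projecting onto $F_j(\omega)$ confines each $\lambda_j$ to an interval of length $O(e^{-cm/2})$. The set of all such $\lambda$ therefore has measure
$$O\big(e^{((\beta+2)D-cJ/2)m}\big).$$
This is summable when $J>2(\beta+2)D/c$. By the Borel–Cantelli lemma, almost every $\lambda$ satisfies $\|F^\lambda\|\ge e^{c(s-1)/2}$ for all large $s$. This gives (R1).

**Fibres** Fix a real state $\omega$ at which all the $F_j$ satisfy the condition in (R2). For $\tilde\omega\notin\Gamma\omega$, the vectors $\Delta_j=F_j(\tilde\omega)-F_j(\omega)$ are nonzero and orthogonal. With $(\cdot,\cdot)$ the Hermitian product, the equation $F^\lambda(\tilde\omega)=F^\lambda(\omega)$ forces
$$\lambda_j=-\frac{\operatorname{Re}\big(F_0(\tilde\omega)-F_0(\omega),\,\Delta_j\big)}{\|\Delta_j\|^2}.$$

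The exceptional $\lambda$ thus lie in a smooth image of a manifold of real dimension $6+2p$. They form a null set when $J>6+2p$. The set of exceptional pairs $(\lambda,\omega)$ is a countable union of compact sets, so Fubini's theorem applies. It gives (R2) for almost every $\lambda$. ∎

**Finitely many pixels** Let $p=0$, $\Gamma=\{e\}$ and $H$ be finite. Consider
$$g\mapsto\big(gh,\ \cos(gh),\ \sin(gh)\big)_{h\in H}\in\mathbb R^{27|H|},$$
where the functions act entrywise and $H$ permutes the blocks. This map is equivariant and injective on $G_{\mathbb C}$. It satisfies (2) and (R1), since $|\cos\zeta|^2+|\sin\zeta|^2=\cosh(2\operatorname{Im}\zeta)$. It is therefore regular, and $J$ orthogonal copies of it can replace the $F_j$ in the proof above.

## F Proof of Theorem 3.3

Montel's theorem and a diagonal argument show that $\mathcal M_C$ is compact and metrizable. Indeed, weak limits preserve equivariance, reality on $K$ and the bound (2), and a locally bounded weakly holomorphic map is holomorphic. The loss $\mathcal L_N$ is continuous, so it has a minimizer.

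By the strong law of large numbers, almost surely
$$z_j\to\int e^{\mathrm i\langle F,u_j\rangle}\,d\mu\qquad\text{for every }j.$$
Hence $\mathcal L_N$ converges uniformly on $\mathcal M_C$ to a continuous function $\mathcal L\ge0$ with $\mathcal L(F,\mu)=0$. Every limit point $(F',\mu')$ of the minimizers has $\mathcal L(F',\mu')=0$.

Characteristic functionals are continuous and determine probability measures on a separable Hilbert space. So $F'_*\mu'=F_*\mu$, and Theorem 2.2 applies.

Now let $p=0$ and $\Gamma=\{e\}$. The zero set of $\mathcal L$ is the orbit of $(F,\mu)$ under the compact group in Table 1, which acts continuously on $\mathcal M_C$. By compactness, suitably relabelled minimizers converge to $(F,\mu)$.

Finally, let $\Pi$ be an orthogonal projection of finite rank. Under a model $(F',\mu')$, the posterior of the pose given $\Pi o$ is proportional to
$$\exp\Big(-\frac{\|\Pi o-\Pi F'(g)\|^2}{2\sigma^2}\Big)\,d\mu'(g).$$
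Along the relabelled estimates, the exponential factor converges uniformly on $G$ to a positive continuous function, and the measures converge weakly. The posteriors therefore converge weakly to the true posterior. ∎
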